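# Approximation Without Relaxation, if Random Codes Are Hard to Decode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Az=b$ be a system of linear equations modulo 2 in $n$ variables with nonnegative costs. Gaussian elimination finds a solution within a factor $n$ of the cheapest. Assume that for every $\varepsilon>0$, polynomial-size circuits cannot decode random binary linear codes of dimension $k$ and length $4k$ from $k^\varepsilon$ errors. We show that this problem then has no polynomial-time solvable relaxation, with a feasible region independent of the costs, whose integrality gap is polynomially bounded. If $\log^2 k$ errors are already hard to decode, the gap must be $n^{\Omega(\log n/\log\log n)}$. Under either assumption, and for each fixed $\delta>0$, an artificial variant with general integer variables has a $(1+\delta)$-approximation algorithm but no such relaxation with a bounded gap. The hypothesis of Carr and Vempala's metarounding theorem is then strictly stronger than approximability.

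## 1 Introduction

Many approximation algorithms follow one plan. To minimize $c\cdot z$ over a set $Z$ of nonnegative integer vectors, choose a tractable convex set $P\supseteq Z$, solve

$$\min\; c\cdot x \quad\text{subject to}\quad x\in P,$$

and round the result. The *integrality gap* of the relaxation $P$ is the least $r$ such that, for every $c\ge0$, the optimum over $Z$ is at most $r$ times the optimum over $P$.

Carr and Vempala [5] showed that an algorithm which certifies a gap of $r$ can be made to do more. For any $x\in P$, it yields a convex combination of integer solutions dominated by $rx$. Their algorithm for congestion problems begins by optimizing over $P$ and then applies this decomposition, and so do the truthful mechanisms of Lavi and Swamy [15].

Is it a restriction to ask for $P$ as well as for an algorithm? For exact algorithms it is not, since the ellipsoid method makes the integer hull itself tractable [14]. One might hope that every approximation algorithm is likewise accompanied by some tractable relaxation with a comparable gap. We show, under a cryptographic assumption, that this fails for a classical problem.

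### 1.1 Linear equations.

In the *minimum-cost solution* problem we are given a solvable system $I$ of equations $Az=b$ over $\mathbf F_2$, in $n$ variables, and costs $c\ge0$. We seek a solution $z\in\{0,1\}^n$ minimizing the real sum $c\cdot z$. Write $\mathrm{OPT}(I,c)$ for the minimum. This is the weighted nearest codeword problem.

There is an easy $n$-approximation. Sort the columns by increasing cost, find the shortest prefix that spans $b$, and solve the system on that prefix. Every solution uses a column at least as expensive as the last column of the prefix, and ours uses at most $n$ columns. Slightly better ratios are known [3], while every constant ratio is NP-hard [2].

### 1.2 Gaps beyond hardness of approximation.

There are two usual ways to rule out good relaxations. The first, used in [5], is that a tractable relaxation estimates the optimum, so hardness of estimation implies a gap. This applies to all tractable relaxations, but it cannot give a gap larger than the ratio of an existing algorithm.

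The second is to restrict the form of the relaxation. Equations modulo 2 defeat the sum-of-squares hierarchy [20], and such bounds transfer unconditionally to linear and semidefinite programs of polynomial size [6, 16]. They do not cover relaxations given by separation oracles. The difference matters: the matching polytope is tractable but has no small linear formulation [19].

We obtain a gap larger than the approximation ratio, for relaxations of any form. The proof alternates two moves. One replaces the instance by another that no efficient test can tell from it, which cannot noticeably change the value of a tractable relaxation. The other writes the cost vector as dominating an average of vectors concentrated on hidden disjoint sets, and passes to one of them. The value of a relaxation is concave in the costs, so on average it does not increase. Together the moves raise the true optimum by a polynomial factor. They also produce what looks like a fresh instance, so they can be repeated.

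Alternating convexity with indistinguishability is an idea of Dughmi and Vondrák [9], who used it against truthful mechanisms for submodular valuations given by oracles. Dobzinski and Vondrák [8] extended it to specially encoded valuations. Other limits on turning algorithms into mechanisms appear in [7, 12, 17]. Hiding sparse vectors in a random code is a technique of Alekhnovich [1]. Our contribution is a chain of such steps inside a standard problem with a linear objective. Feige and Jozeph [10] proved a conditional separation in the opposite direction, with relaxations whose small gap no efficient rounding attains.

### 1.3 General relaxations.

A *relaxation* assigns to each instance $I$ a convex set $P(I)$ containing its solutions. Its value is $g(I,c)=\inf_{x\in P(I)}c\cdot x$. It is *$\rho$-solvable* if a randomized circuit of polynomial size computes a number between $g(I,c)$ and $\rho\, g(I,c)$ with probability at least $1-2^{-n}$. This allows extended formulations, separation oracles and approximate solvers. As in [5], the set $P(I)$ does not depend on $c$. Relaxations that first guess the optimum and discard expensive variables are not covered.

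Logarithms are to base 2. Let $w(k)$ be a nondecreasing integer function with $\log^2k\le w(k)\le k^{1/30}$ for large $k$.

**Assumption $\mathrm D(w)$.** *Let $H\in\mathbf F_2^{4k\times 3k}$ be uniform, and let $u\in\mathbf F_2^{4k}$ be a uniform row vector of weight $w(k)$. Every family of polynomial-size circuits recovers $u$ from $(H,uH)$ with probability $k^{-\omega(1)}$.*

This is decoding of random linear codes, the fixed-weight form of learning parity with noise (LPN). The known attacks, starting with [18], run in polynomial time only for $O(\log k)$ errors. The noise is low, so the assumption is stronger than LPN with constant noise. The case of about $\log^2k$ errors is used in [4]. Some assumption is needed, since if P = NP then the integer hull is tractable.

Put $\lambda=\log n/\log w(n)$. Our main results are the following.

**Theorem 1** *Assume $\mathrm D(w)$. For all large $n$, every $n^{1/10}$-solvable relaxation of the minimum-cost solution problem has integrality gap greater than $n^{\lambda/20}$ on some system in $n$ variables.*

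**Theorem 2** *For each integer $\kappa\ge1$ there is a problem of minimizing a nonnegative linear objective over a polynomial-time recognizable set of nonnegative integer vectors, in dimension $n+1$, with the following properties. It has a polynomial-time $(1+1/\kappa)$-approximation algorithm. Assuming $\mathrm D(w)$, every $(1+1/n)$-solvable relaxation of it has integrality gap at least $\frac1{12}(1+1/\kappa)^{\lfloor\lambda/15\rfloor}$ for all large $n$.*

For $w(k)=\lfloor k^\varepsilon\rfloor$ we have $\lambda\ge1/\varepsilon$. Thus a tractable relaxation for linear equations with gap $n^d$, where $d\ge2$, would break decoding from $k^{1/(20d)}$ errors. For $w(k)=\lceil\log^2k\rceil$ the two gaps are $n^{\Omega(\log n/\log\log n)}$ and $n^{\Omega(1/\log\log n)}$. Section 4.1 gives consequences for three-variable equations and for truthful mechanisms.

## 2 The main tool: hidden decompositions

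We use only one property of a relaxation: its value is an infimum of linear functions of $c$.

**Definition 1** *A* concave bound with gap $r$ *is a function $g(I,c)$, concave on the nonnegative rational cost vectors, with $\mathrm{OPT}/r\le g\le \mathrm{OPT}$.*

Solvability is defined as for relaxations. For an unsolvable system we put $g=\mathrm{OPT}=\infty$. A nonnegative concave function on the orthant is nondecreasing. Indeed, for $d\ge0$ and every integer $N\ge1$,
$$g(c+d)\ge(1-\tfrac1N)g(c)+\tfrac1N g(c+Nd)\ge(1-\tfrac1N)g(c).$$

**Definition 2** *Two distributions are* indistinguishable, *written $\approx$, if circuits of size polynomial in $n$ have advantage $n^{-\omega(1)}$ in telling them apart.*

Such statements below hold uniformly in auxiliary parameters, because a circuit can have the worst parameter values built in. From now on we assume $\mathrm D(w)$, take $n$ large, and write $w$ for $w(n)$. All matrices are over $\mathbf F_2$.

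The first lemma puts the assumption in the forms we need. Its passage from search to decision is the standard one [11].

**Lemma 1** *Let $\sqrt n/2\le N\le n$. Let $u_1,\dots,u_q$ be the indicator vectors of uniformly random disjoint subsets of $[N]$. Suppose their sizes are prescribed, are each at least $w$, and sum to at most $N/10$.*

*(i) If $H$ is a uniform matrix with $N$ rows and at most $2N/3$ columns, then $(H,u_1H,\dots,u_qH)$ is indistinguishable from uniform.*

*(ii) If $X$ is a uniform $\ell\times N$ matrix with $N/3\le\ell\le2N/3$, and the row vectors $r_i\in\mathbf F_2^\ell$ are independent and uniform, then $(X,\,u_1+r_1X,\dots,u_q+r_qX)$ is indistinguishable from uniform.*

**Proof.** First take $H$ and $u$ as in $\mathrm D(w)$. Suppose a circuit distinguishes $(H,uH)$ from uniform with inverse polynomial advantage $\delta$. Given $H$, $y=uH$ and a uniform column vector $r$, choose a uniform row vector $a$ and set $H'=H+ra$. Then $H'$ is uniform and independent of $(u,r,a)$, and
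$$y=uH'+(ur)a.$$
So $(H',y)$ has the first distribution when $ur=0$ and is uniform when $ur=1$. We can therefore predict the bit $ur$ with probability $1/2+\delta/2$. The Goldreich–Levin theorem [13] turns such a predictor into a polynomial-size circuit that finds $u$ with inverse polynomial probability. Hence $\mathrm D(w)$ implies that $(H,uH)$ is indistinguishable from uniform.

For (i), replace the vectors $u_iH$ by uniform vectors one at a time. To justify the $i$th replacement, take a challenge $(H_0,y)$ as above with $k=\lceil2N/9\rceil$. It has $3k\ge2N/3$ columns, and we drop the surplus from both $H_0$ and $y$. Append $N-4k\ge N/10$ uniform rows. Place all the other sets among these new rows, together with $|u_i|-w(k)\ge0$ further elements of the $i$th set. Add the rows of those further elements to $y$. Finally, permute all the rows at random. The two cases of the challenge give the two consecutive hybrids. Since $k$ and $n$ are polynomially related, (i) follows.

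For (ii), apply (i) with $N-\ell$ columns. Given $(H,y_1,\dots,y_q)$, let $X$ be a random basis of $\{v:vH=0\}$, and let $v_i$ be a uniform solution of $v_iH=y_i$. Up to exponentially small error, $H$ has full rank and $X$ is a uniform $\ell\times N$ matrix. If $y_i=u_iH$, then $v_i$ is distributed as $u_i+r_iX$. If the $y_i$ are uniform, so are the $v_i$. $\square$

### 2.1 Constructing a Chain of Instances

Set
$$m=2\lfloor\sqrt n/2\rfloor,\qquad s=m/2,\qquad t=4w,\qquad M=\Big\lfloor\frac m{10tw}\Big\rfloor,\qquad L=\lfloor\lambda/3\rfloor .$$
Since $w\le n^{1/30}$, we have $\lambda\ge30$ and
$$n^{0.4}\le M\le n^{0.5},\qquad m\sum_{i=0}^{L}w^{i+1}=o(n). \tag{1}$$

For $0\le j\le L$ we define a distribution $\mathcal S_j$ on pairs $(I,c)$, called *stage $j$*. First choose a uniformly random *layout*. This is a collection of disjoint sets of variables, called *cells*, arranged in layers $j,\dots,L$. Layer $j$ has $m$ cells, and each later layer has $m-t$ cells. A cell in layer $i$ contains $w^{i+1}$ variables, each of cost $M^i$. The remaining variables are *free* and have cost 0. By (1), all but $o(n)$ variables are free.

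An *$i$-row* is a random coefficient vector that is constant on each cell of layers $i,\dots,L$, with an independent uniform value for each cell, and is zero elsewhere. Choose the following equations independently.

1. *Active equations:* $s$ equations whose coefficient vectors are $j$-rows, with uniform right-hand sides.
2. *Waiting equations:* for each $i$ with $j<i\le L$, a group of $s-t$ equations whose coefficient vectors are $i$-rows, with right-hand side 0.
3. *Background equations:* $\lfloor n/2\rfloor+j(s-t)$ equations with uniform coefficients on all variables and uniform right-hand sides.

The instance $I$ is the reduced row echelon form of the augmented matrix. It depends only on the span of the equations.

**Lemma 2** *With probability $1-o(1)$, we have $\mathrm{OPT}\le m$ in stage $0$, and $\mathrm{OPT}\ge M^L$ in stage $L$.*

**Proof.** In stage 0, with probability $1-o(1)$, the active equations have full row rank on the $m$ cells of layer 0, and the background equations have full row rank on the free variables. Solve the active equations using at most one variable from each cell of layer 0, and set the later layers to zero. This costs at most $m$ and satisfies the waiting equations. Then use the free variables to satisfy the background equations.

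In stage $L$, some active equation has right-hand side 1, except with probability $2^{-s}$. Every variable in that equation costs $M^L$. $\square$

For $j<L$ we also need a *split* version of stage $j$. Choose $Mt$ uniformly random disjoint sets $B_{a,l}$, for $a\in[M]$ and $l\in[t]$, each consisting of $w$ cells of layer $j$. Assign one active equation to each set, and replace its coefficients on layer $j$ by the indicator of that set. Leave everything else unchanged. Call these equations *planted*, and call the resulting instance $I'$.

Let $c^a$ be the cost vector obtained from $c$ by raising the cost to $M^{j+1}$ on the cells of $B_{a,1},\dots,B_{a,t}$ and lowering it to 0 on the rest of layer $j$. The pairs $(I',c^a)$ all have the same distribution, and
$$c\ \ge\ \frac1M\sum_{a=1}^Mc^a. \tag{2}$$
The next two lemmas show that $I'$ looks like stage $j$ when given with $c$, and like stage $j+1$ when given with $c^a$.

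**Lemma 3** $(I',c)\approx\mathcal S_j$.

**Proof.** Write the active equations with one coefficient per cell. In $\mathcal S_j$, let $(X\mid Y)$ be the first $s-Mt$ of them and let $(v_i\mid y_i)$ be the other $Mt$. The left part is layer $j$, and the right part consists of the later layers and the right-hand side. All entries are uniform.

We have $m/3\le s-Mt\le m/2$ and $Mtw\le m/10$. By Lemma 1(ii) with $N=m$, we may replace each $v_i$ by $u_i+r_iX$, where the $u_i$ indicate the sets $B_{a,l}$. Adding $r_i(X\mid Y)$ to that equation preserves the span and gives $(u_i\mid y_i+r_iY)$. The new right parts are again uniform and independent of everything else. This is the split distribution. $\square$

**Lemma 4** $(I',c^1)\approx\mathcal S_{j+1}$.

**Proof.** Merge each of $B_{1,1},\dots,B_{1,t}$ into a single cell, of size $w^{j+2}$, and add these $t$ cells to layer $j+1$. Call the other $m-tw$ cells of layer $j$ *retired*, and make their variables free. By symmetry, the result is a uniform layout for stage $j+1$, and its cost vector is $c^1$. Given this layout, the merged cells are a uniform choice of $t$ of the $m$ cells of layer $j+1$. Independently, the retired cells are uniformly random disjoint subsets of the new set $F$ of free variables.

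Keep the $t$ planted equations with $a=1$, and call the other $s-t$ active equations retired. The kept and waiting equations vanish on $F$.

*Step 1: the retired equations join the background.* Condition on all choices except the background equations and the positions of the retired cells within $F$. Split each equation into its part on $F$ and its other $o(n)$ entries, including the right-hand side.

The retired equations are then $(DE\mid Y)$, where the rows of $E$ are the indicators of the retired cells, and $D$ and $Y$ are fixed by the conditioning. The matrix $D$ has $s-t$ rows and $m-tw\ge0.9m$ columns. Some of its rows are indicators of disjoint sets, and the rest were chosen uniformly. So it has full row rank, except with exponentially small probability.

The right part of the background matrix has full column rank, again except with exponentially small probability. Row operations that depend only on this part bring the background equations to the form
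$$(X_1\mid \mathrm{Id}),\qquad (X_2\mid0), \tag{3}$$
where $X_1$ and $X_2$ are independent and uniform. For any matrix $R$, the span is unchanged if we replace the retired equations by
$$\big(D(E+RX_2)+YX_1\ \big|\ 0\big). \tag{4}$$

Take $R$ uniform. The matrix $X_2$ has $(1/2+o(1))|F|$ rows. The retired cells have size at least $w$ and total size $o(n)$. Lemma 1(ii) with $N=|F|$ therefore lets us replace $E+RX_2$ by a uniform matrix. Since $D$ has full row rank, (4) becomes $(X_3\mid0)$, with $X_3$ uniform and independent of $X_1$ and $X_2$. Together with (3), this is the same normal form for a background with $s-t$ more equations. We now have the background of stage $j+1$, and the retired equations are gone.

*Step 2: the new active equations become uniform.* Consider the $t$ kept equations and the $s-t$ waiting equations of layer $j+1$. They form a matrix with one column in $\mathbf F_2^s$ for each cell. The merged cells have the first $t$ unit vectors as their columns. All other cells of the new layout have independent uniform columns. The right-hand side is $(\beta,0)$, with $\beta\in\mathbf F_2^t$ uniform.

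Multiply these $s$ equations by a uniform invertible matrix, which preserves their span. The columns of the merged cells become a uniform linearly independent $t$-tuple, which is within statistical distance $2^{t-s}$ of a uniform $t$-tuple. The other columns remain independent and uniform. So we may treat the coefficient vectors as independent $(j+1)$-rows of the new layout.

The right-hand side is now the sum of the columns of $|\beta|$ merged cells, and these form a uniform set of $|\beta|$ cells in layer $j+1$. By Hoeffding's inequality, $w\le|\beta|\le4w$ except with probability at most $e^{-w/2}=n^{-\omega(1)}$. Condition on such a value of $|\beta|$, and let the rows of $H$ be the $m$ columns of layer $j+1$. By Lemma 1(i), with $N=m$ and $q=1$, we may replace the right-hand side by a uniform vector.

These are the active equations of stage $j+1$. The waiting equations of the later layers are unchanged, so we have reached $\mathcal S_{j+1}$. $\square$

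## 3 The generic test

We now show that an efficiently computable concave function cannot grow along the chain by much more than the accumulated error of its solver.

Let $g(I,c)$ be nonnegative and concave in $c$, with $g=\infty$ on unsolvable systems. Suppose that $g$ is $\rho$-solvable on integer costs up to $M^L$, where $1\le\rho\le n$. It is enough for this to hold along an infinite sequence of values of $n$. Fix a number $1\le U\le n$, and put $\tau_j=2\rho^{j+1}U$. The test $T_j$ acts on a pair $(I,c)$ as follows.

1. If $I$ is unsolvable, accept.
2. Otherwise, run the solver to obtain an estimate $\hat g$ of $g(I,c)$.
3. Accept with probability $\min(\hat g/\tau_j,\,1)$.

**Lemma 5** *If $g\le U$ with probability $1-o(1)$ in stage $0$, then $g\ge2\rho^{L+1}U$ with probability at most $1/2+o(1)$ in stage $L$.*

**Proof.** Let $p_j$ be the probability that $T_j$ accepts a sample from $\mathcal S_j$, and let $G_j=\min(g/\tau_j,1)$. This function is concave and nondecreasing in $c$. Since $g\le\hat g\le\rho g$, on every input $T_{j+1}$ accepts with probability at most $G_j$, and $T_j$ accepts with probability at least $G_j$. Both statements hold up to exponentially small error.

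Let $I'$ be the split instance of stage $j$. Omitting additive terms of size $n^{-\omega(1)}$, we have
$$\begin{aligned}
p_{j+1}&\le\Pr[T_{j+1}\text{ accepts }(I',c^1)]&&\text{by Lemma 4}\\
&\le \mathbf E\,G_j(I',c^1)=\mathbf E\Big[\frac1M\sum_aG_j(I',c^a)\Big]\\
&\le \mathbf E\,G_j(I',c)&&\text{by concavity and (2)}\\
&\le\Pr[T_j\text{ accepts }(I',c)]\\
&\le p_j&&\text{by Lemma 3.}
\end{aligned}$$
As $L\le\log n$, it follows that $p_L\le p_0+o(1)$. The hypothesis gives $p_0\le\rho U/\tau_0+o(1)=1/2+o(1)$. Finally, $T_L$ accepts whenever $g\ge\tau_L$ and the solver succeeds. $\square$

## 4 The integrality gaps

**Proof of Theorem 1.** We prove the theorem for every concave bound $g$ that is $n^{1/10}$-solvable on integer costs up to $n^{\lambda/6}$. This range suffices, since $M^L\le n^{\lambda/6}$ by (1).

Suppose that $g$ has gap at most $n^{\lambda/20}$ for infinitely many $n$. By Lemma 2, we can apply Lemma 5 with $U=m$ and $\rho=n^{1/10}$. The two lemmas together show that, with positive probability, a sample from stage $L$ satisfies both $\mathrm{OPT}\ge M^L$ and $g<2\rho^{L+1}m$. Such an instance is solvable, because $g$ is finite. Its gap exceeds
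$$\frac{M^L}{2\rho^{L+1}m}\ \ge\ \tfrac12n^{0.3L-0.6}\ \ge\ \tfrac12n^{0.1\lambda-0.9}\ >\ n^{\lambda/20},$$
where the last step uses $\lambda\ge30$. This is a contradiction. $\square$

**Proof of Theorem 2.** We let a solution buy a discount by paying a fee. Put $q=\lceil\log n\rceil+2$ and $y_i=(\kappa+1)^i\kappa^{q-i}$. For a solvable system $I$, the feasible vectors in dimension $n+1$ are
$$(n^{q-i}z,\ y_i)\quad\text{for $z$ a solution of $I$ and }0\le i<q,\qquad\text{and}\qquad(0,\ y_q).$$

The algorithm computes the $n$-approximate solution $z$ of Section 1.1 for the first $n$ costs. It returns the best of the $q+1$ feasible vectors formed from $z$. Suppose that an optimal vector has index $i<q$. Then the algorithm's vector of index $i+1$ costs no more on the first $n$ coordinates, and costs $1+1/\kappa$ times as much on the last. If the optimal vector is $(0,y_q)$, the algorithm considers it directly. So the ratio is at most $1+1/\kappa$.

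Now fix the cost of the last coordinate at $(n/\kappa)^q$, and divide all objective values by $n^q$. With costs $c$ on the other coordinates, the optimum becomes
$$f(I,c)=\min\Big\{(1+\tfrac1\kappa)^q,\ \min_{0\le i<q}\big[n^{-i}\,\mathrm{OPT}(I,c)+(1+\tfrac1\kappa)^i\big]\Big\}.$$
If $\mathrm{OPT}\le m$, the choice $i=1$ gives $f\le3$.

Let $i_0=\lfloor L/5\rfloor=\lfloor\lambda/15\rfloor$, which is less than $q$. If $\mathrm{OPT}\ge M^L$, then $f\ge(1+1/\kappa)^{i_0}$. For indices $i\ge i_0$ the fee alone is this large. For $i<i_0$ the first term is at least $n^{0.2L}\ge2^{i_0}$.

A relaxation with gap $r$ gives a function $g$, concave in $c$, with $f/r\le g\le f$. Apply Lemmas 2 and 5 with $U=3$ and $\rho=1+1/n$. Since $\rho^{L+1}\le2$, some solvable instance has both $g<12$ and $f\ge(1+1/\kappa)^{i_0}$. The bound on $r$ follows. $\square$

### 4.1 Examples

The proof of Theorem 1 applies to every concave bound, which gives two further consequences. For both, assume $\mathrm D(\lfloor k^\varepsilon\rfloor)$ for every $0<\varepsilon\le1/30$.

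The first concerns *Min-3LIN deletion*. We are given $N$ weighted equations modulo 2, each in at most three variables, and must delete a set of minimum weight so that the rest are consistent. Deleting the cheapest equations in order until the rest are consistent gives an $N$-approximation.

**Corollary 1** *Under this assumption, no $O(1)$-solvable relaxation of Min-3LIN deletion has integrality gap $N^{O(1)}$.*

**Proof.** Given a solvable system $I$ in echelon form, introduce variables for partial sums to rewrite it as $O(n^2)$ equations in at most three variables each. Give each of these weight $\sum_ic_i$, and add the equations $z_i=0$ with weights $c_i$. The optimum is $\mathrm{OPT}(I,c)$. The weights are linear in $c$, so the value of the relaxation is an $O(1)$-solvable concave bound with gap $n^{O(1)}$. For small enough $\varepsilon$, this contradicts the proof of Theorem 1. $\square$

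For the second, suppose that one supplier owns all the variables and privately knows $c$. On a report $c'$, a mechanism buys a random solution with expectation $x(c')$ and makes an expected payment $p(c')$. It is *truthful in expectation* if $c'=c$ always minimizes $c\cdot x(c')-p(c')$.

**Corollary 2** *Under the same assumption, no polynomial-time mechanism for this supplier is truthful in expectation and has expected cost at most $n^{O(1)}\,\mathrm{OPT}$.*

**Proof.** Let $r=n^{O(1)}$ be the ratio. By truthfulness, $v(c)=c\cdot x(c)-p(c)$ is a minimum of affine functions, so it is concave. Put $\phi(\theta)=c\cdot x(\theta c)$. For rational $0\le\sigma<\theta$, truthfulness at $\theta c$ and at $\sigma c$ gives
$$(\theta-\sigma)\phi(\theta)\le v(\theta c)-v(\sigma c)\le(\theta-\sigma)\phi(\sigma).$$
Sum these inequalities over the multiples of $1/Q$. With $S_Q=\frac1Q\sum_{i=1}^Q\phi(i/Q)$, we get
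$$S_Q\le v(c)-v(0)\le S_Q+\|c\|_1/Q.$$
We have $\mathrm{OPT}\le S_Q\le r\,\mathrm{OPT}$ for every $Q$. Hence $g=(v(c)-v(0))/r$ is a concave bound with gap $r$.

For fixed $\varepsilon$, the costs needed in the proof of Theorem 1 are integers of polynomial magnitude. Gaussian elimination detects whether $\mathrm{OPT}=0$, in which case $g=0$. Otherwise $rg\ge1$. Take $Q=10\|c\|_1$, and use polynomially many runs of the mechanism to obtain an estimate $\hat S$ within $1/10$ of $S_Q$, with probability at least $1-2^{-n}$. Then $(\hat S+1/5)/r$ lies between $g$ and $2g$. So $g$ is 2-solvable on these costs, which is again a contradiction for small enough $\varepsilon$. $\square$
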